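\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{example}[theo]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cM}{\mathscr{M}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\cW}{\mathscr{W}}
\newcommand{\DL}{\mathscr{D}^{\mathrm{Lie}}}
\newcommand{\p}{\partial}

\title[The Chow--Rashevski\u\i\ Theorem by elimination]{Proving the Chow--Rashevski\u\i\ Theorem\\ by elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Rashevski\u\i's Theorem in the generality considered by Giannotti, Spiro and Zoppello: if the iterated brackets of a family of smooth vector fields span a distribution of constant rank, then its leaves are the classes of points joined by paths tangent to the span of the family. The proof starts from a system of equations which forces two points to be joinable, and eliminates the equations one at a time. In the bracket generating case it needs only the smoothness of flows and the chain rule, and makes no use of the Inverse Function Theorem. The general case follows by restriction to a Frobenius leaf. A variant of the argument shows that, under the same rank condition, the family and its brackets have the same path components, without using either theorem.
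\end{abstract}
\maketitle

\section{Introduction}
The Chow--Rashevski\u\i\ Theorem \cite{Ra,Ch} says that {\it if a family of smooth vector fields on a connected manifold spans, together with its iterated Lie brackets, every tangent space, then any two points are joined by a piecewise regular path tangent to the span $\cD$ of the family}. Giannotti, Spiro and Zoppello \cite[Thm.~3.3]{GSZ} prove a more general statement, for possibly singular distributions whose brackets span a distribution of constant rank. Its conclusion is that the $\cD$-path components are the leaves of this larger distribution.

The proofs known to us follow one of three routes. The first realises brackets as leading terms of iterated commutators of flows, as in \cite{Je,FR,GSZ}. The second pushes the vector fields forward along flows; it goes back to Chow and leads to the Orbit Theorem of Sussmann and Stefan \cite{Su,St}. The third, and simplest, is Krener's \cite{Kr} (see also \cite[\S 3.2]{ABB}). Inside a component one builds submanifolds of increasing dimension, sweeping each along a vector field which is not tangent to it. Such a field exists, since otherwise all brackets would be tangent too. This produces an interior point of the component, which is then carried back to the starting point by a composition of flows, as in the recent account \cite[\S A.4]{BP}. The measure theoretic approach of \cite[Rem.~3.10]{KST} also relies on Krener's theorem to reach every point.

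All these proofs parametrise a piece of a component by a map {\it into} the manifold. They then need the Inverse Function Theorem, or an open mapping theorem in its place, to know that the image has interior points.

\smallskip
In this paper we use maps {\it out of} the manifold. We consider local maps $F$ to $\bR^d$, with surjective differential, such that $F(x)=F(y)$ forces $x$ and $y$ to be joinable. A chart is a trivial example, and an example with $d=0$ is an open set inside one component. To lower $d$, take a component $f$ of $F$ and a vector field $Y$ in $\cD$, rescaled so that $Yf=1$. Flowing along $Y$ for the time $-f(x)$ takes $x$ exactly to the set $\{f=0\}$, and this eliminates one equation. Since the time is explicit, no map has to be inverted.

The proof is about as long as Krener's, and it is simpler in that the results on which his rests are no longer needed. In the bracket generating case there is no Inverse Function Theorem, no submanifold, and hence no lemma on brackets of fields tangent to a submanifold. Brackets enter only through their definition $[X,Y]f=XYf-YXf$. For the general case we use the Frobenius Theorem, as \cite{GSZ} does, to provide the leaves which appear in the statement. The equality of the path components can be obtained without it (Corollary \ref{cor}). We do not address the quantitative estimate of \cite[\S 5]{GSZ}.

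Our argument is best seen as a dual of Krener's, to which it owes the idea of gaining one dimension at a time with a single vector field, at the price of moving the base point. The projection along a flow onto a cross-section is a standard device. The removal of one variable at a time belongs to the classical theory of systems of linear first order partial differential equations (see e.g.\ \cite{Bo}). We are not aware of an earlier proof of the Chow--Rashevski\u\i\ Theorem along these lines.

\smallskip
The paper is organised as follows. In \S\ref{paths} we fix the terminology on paths and in \S\ref{statement} we state the theorem. The proof is in \S\ref{proof}. In \S\ref{corollary}, on which the proof does not depend, we give the corollary and an example.

\section{Paths tangent to distributions}\label{paths}
\subsection{Generalised distributions}
Throughout, $\cM$ is a connected, Hausdorff, second countable manifold of dimension $N$, and smooth means $C^\infty$. A {\it generalised distribution} is a pair $(V,\cD)$, where $V$ is a set of smooth vector fields, each defined on an open subset of $\cM$, and
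$$\cD_x=\operatorname{span}\{X_x : X\in V \text{ defined at } x\}\subset T_x\cM .$$
The dimension of $\cD_x$ may vary with $x$. In \cite[Def.~2.1]{GSZ} the set $V$ is subject to further conditions, such as local finite generation, which we do not need.

The flow of a smooth local vector field $X$ is denoted by $\Phi^X_t$. We use the basic fact that $(t,x)\mapsto\Phi^X_t(x)$ is defined and smooth on an open subset of $\bR\times\cM$, which contains $(0,x)$ for every $x$ in the domain of $X$.

\subsection{Path components}
A {\it regular arc} is an injective $C^1$ curve $\gamma:[a,b]\to\cM$ with nowhere vanishing velocity. A {\it $\cD$-path} is a finite chain of consecutive regular arcs, each satisfying $\dot\gamma(t)\in\cD_{\gamma(t)}$ for all $t$. We write $x\sim y$ if $x=y$ or if a $\cD$-path joins $x$ to $y$. The classes of this equivalence relation are the {\it $\cD$-path components}, and $\cM$ is {\it $\cD$-path connected} if there is only one.

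A non-constant integral curve has nowhere vanishing velocity, so any compact piece of it splits into finitely many regular arcs. Hence
\begin{equation}\label{flow}
\Phi^Y_t(x)\sim x\qquad\text{for every smooth local vector field $Y$ with values in $\cD$,}
\end{equation}
whenever the left hand side is defined.

\section{The constant rank condition and Rashevski\u\i's Theorem}\label{statement}
\subsection{The distribution spanned by the brackets}\label{brackets}
An {\it iterated bracket} of length $k\geq1$ is a vector field
$$[X_1,[X_2,\ldots[X_{k-1},X_k]\ldots]],\qquad X_i\in V,$$
those of length $1$ being the elements of $V$. Let $\DL_x$ be the span of the values at $x$ of all iterated brackets. We call $(V,\cD)$ {\it bracket generating} if $\DL=T\cM$.

Our hypothesis will be that $\dim\DL_x$ is a constant $m$. The distributions {\it of uniform $\mu$-type} of \cite[Def.~3.1]{GSZ} satisfy it. For them, in addition, the brackets of length at most $\mu$ already span $\DL$, which is there denoted by $\cD_{-\mu}$.

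Under this hypothesis $\DL$ has local frames made of iterated brackets, so it is a smooth subbundle of $T\cM$. By the Jacobi identity and the Leibniz rule it is involutive. The Frobenius Theorem \cite[Thms.~1.60, 1.64]{Wa} then says that $\cM$ is partitioned into {\it maximal integral leaves}. These are connected, second countable, injectively immersed $m$-manifolds $\cS$ with $T_x\cS=\DL_x$ at each of their points. Moreover, every point has a cubic chart in which $\DL$ is spanned by the first $m$ coordinate fields, and each slice on which the other coordinates are constant lies in a leaf. In particular, a $\DL$-path stays in one leaf.

\subsection{The statement}
The following theorem contains \cite[Thm.~3.3]{GSZ}.

\begin{theo}\label{main}
Let $(V,\cD)$ be a generalised distribution on $\cM$ such that $\DL$ has constant rank. Then the $\cD$-path components, the $\DL$-path components and the maximal integral leaves of $\DL$ are the same sets. In particular, under this hypothesis, $\cM$ is $\cD$-path connected if and only if $(V,\cD)$ is bracket generating.
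\end{theo}

\section{Proof of Theorem \ref{main}}\label{proof}
The two lemmas of \S\ref{lemmas} hold for any generalised distribution. The first finds a vector field along which a given function varies, and the second uses that field to eliminate an equation. They are combined in \S\ref{conclusion}.

\subsection{Two lemmas on functions and flows}\label{lemmas}
A subset $B\subset\cM$ is {\it invariant} if $\Phi^X_t(x)\in B$ whenever $x\in B$, $X\in V$ and $\Phi^X_t(x)$ is defined.

\begin{lem}\label{find}
Let $B$ be invariant and let $f$ be a smooth function on an open set $\cU$. If $df_p$ does not vanish on $\DL_p$ for some $p\in B\cap\cU$, then $Xf(q)\neq0$ for some $X\in V$ and some $q\in B\cap\cU$.
\end{lem}

\begin{proof}
Say that a locally defined function vanishes on $B$ if it is zero at all points of $B$ in its domain. If a smooth function $h$ vanishes on $B$, then by invariance so does $Xh=\frac{d}{dt}\big|_{t=0}\,h\circ\Phi^X_t$, for every $X\in V$. Thus, if all the functions $Xf$, $X\in V$, vanished on $B$, so would all the functions $X_1X_2\cdots X_kf$ with $X_i\in V$ and $k\geq1$. For an iterated bracket $Z$, the function $Zf$ is a signed sum of these. So $df_p$ would vanish on $\DL_p$.
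\end{proof}

\begin{definition}
A {\it label of size $d\geq0$} is a smooth map $F=(F^1,\ldots,F^d):\cU\to\bR^d$ on an open set $\cU\subset\cM$, whose differential is everywhere surjective, and such that
$$F(x)=F(y)\quad\Longrightarrow\quad x\sim y\qquad\text{for all } x,y\in\cU .$$
\end{definition}

Every chart is a label of size $N$. Since $\bR^0$ is a point, the domain of a label of size $0$ lies in a single $\cD$-path component.

\begin{lem}\label{eliminate}
Let $F:\cU\to\bR^d$ be a label of size $d\geq1$, and suppose that $XF^d(q)\neq0$ for some $X\in V$ and $q\in\cU$. Then there is a label of size $d-1$ on a neighbourhood of $q$.
\end{lem}

\begin{proof}
Put $f=F^d-F^d(q)$. Near $q$ the vector field $Y=X/(Xf)$ is smooth, takes values in $\cD$ and satisfies $Yf=1$, so that $f(\Phi^Y_t(x))=f(x)+t$. Since $f(q)=0$, the map
\begin{equation}\label{rho}
\rho(x)=\Phi^Y_{-f(x)}(x)
\end{equation}
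is defined and smooth near $q$. It satisfies $\rho(q)=q$ and $f\circ\rho=0$. Therefore
$$F\circ\rho=\big(G,\,F^d(q)\big)$$
for a smooth map $G$ with values in $\bR^{d-1}$. We check that $G$ is a label near $q$.

If $G(x)=G(y)$, then $F(\rho(x))=F(\rho(y))$. As $F$ is a label, \eqref{flow} gives $x\sim\rho(x)\sim\rho(y)\sim y$.

Given $w\in\bR^{d-1}$, choose $v\in T_q\cM$ with $dF_q(v)=(w,0)$. By the chain rule $d\rho_q(v)=v-df_q(v)Y_q=v$, and so $dG_q(v)=w$. Thus $dG$ is surjective at $q$, and hence near $q$.
\end{proof}

\subsection{Proof of the theorem}\label{conclusion}
{\it The bracket generating case.} Assume that $\DL=T\cM$, and let $B$ be the set of points which are not interior to their own $\cD$-path component. This set is invariant. Indeed, if $\Phi^X_t(x)$ has an open neighbourhood $\cW$ inside its component, then by \eqref{flow} the preimage $(\Phi^X_t)^{-1}(\cW)$ is such a neighbourhood of $x$.

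Suppose that $B\neq\emptyset$. Among the labels whose domain meets $B$, which include some charts, choose one, $F:\cU\to\bR^d$, of least size. By the definition of $B$ we have $d\geq1$. As $dF^d$ is nowhere zero, Lemma \ref{find} gives $X\in V$ and $q\in B\cap\cU$ with $XF^d(q)\neq0$. Lemma \ref{eliminate} then gives a label of size $d-1$ whose domain contains $q$, which contradicts the choice of $F$.

So $B=\emptyset$, that is, all $\cD$-path components are open. Since $\cM$ is connected, there is only one.

\smallskip
{\it The general case.} Let $\cS$ be a maximal integral leaf of $\DL$. The fields of $V$ are tangent to $\cS$, and restriction to $\cS$ commutes with brackets. So their restrictions form a bracket generating family on the connected manifold $\cS$, and by the first case $\cS$ lies in one $\cD$-path component. This lies in one $\DL$-path component because $\cD\subset\DL$, and the latter lies in $\cS$ by \S\ref{brackets}. The three sets are therefore equal.

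Finally, if $(V,\cD)$ is not bracket generating, each leaf has dimension $m<N$. It then has measure zero, and so it is not all of $\cM$.\qed

\section{A corollary of the argument}\label{corollary}
The restriction to a leaf relies on the Frobenius Theorem, whose usual proof uses the Inverse Function Theorem. Both can be avoided, as far as path components are concerned, by running the elimination on $\cM$ itself. It then stops at a full set of local first integrals.

\begin{cor}\label{cor}
Assume that $\DL$ has constant rank $m$. Then every point of $\cM$ is in the domain of a label $F:\cU\to\bR^{N-m}$ with $\ker dF=\DL|_\cU$. Consequently the $\cD$-path components and the $\DL$-path components coincide.
\end{cor}

\begin{proof}
We first recall the standard proof that the flow of a smooth local vector field $Y$ with values in $\DL$ preserves $\DL$. By subdividing the time interval, it suffices to consider an integral curve $x(t)=\Phi^Y_t(x)$ in the domain of a frame $Z_1,\ldots,Z_m$ of $\DL$. By involutivity $[Y,Z_i]=\sum_jc_{ij}Z_j$ with smooth $c_{ij}$. Hence the vectors $v_i(t)=(\Phi^Y_{-t})_*(Z_i|_{x(t)})\in T_x\cM$ satisfy
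$$\dot v_i(t)=\sum_jc_{ij}(x(t))\,v_j(t).$$
Their classes in $T_x\cM/\DL_x$ solve the same linear system with zero initial data, so they vanish. As the rank is constant, $(\Phi^Y_t)_*\DL_x=\DL_{x(t)}$.

Call a label $F$ {\it tangent} if $\ker dF\subset\DL$ on its whole domain, and {\it complete} if equality holds there. Charts are tangent. If $F$ is tangent, so is the label $G$ constructed in Lemma \ref{eliminate}. Indeed, if $dG_x(v)=0$, then $d\rho_x(v)\in\ker dF_{\rho(x)}\subset\DL_{\rho(x)}$. By \eqref{rho},
$$d\rho_x(v)=(\Phi^Y_t)_*(v)-df_x(v)\,Y_{\rho(x)},\qquad t=-f(x).$$
Hence $(\Phi^Y_t)_*(v)\in\DL_{\rho(x)}$, and so $v\in\DL_x$.

Now let $B$ be the set of points which lie in the domain of no complete label. It is invariant, for if $F$ is a complete label near $\Phi^X_t(x)$, then $F\circ\Phi^X_t$ is one near $x$. Suppose that $B\neq\emptyset$, and choose a tangent label $F:\cU\to\bR^d$ of least size among those whose domain meets $B$. It is not complete, so $N-d<m$. At a point $p\in B\cap\cU$, the differential of some component of $F$ is therefore non-zero on $\DL_p$. After reordering, this component is $F^d$. Lemmas \ref{find} and \ref{eliminate} give a tangent label of size $d-1$ whose domain meets $B$, a contradiction. This proves the first claim.

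If $\gamma$ is a regular arc tangent to $\DL$ and $F$ is a complete label, then $F\circ\gamma$ has zero derivative wherever it is defined. So the $\cD$-path component of $\gamma(t)$ is locally constant in $t$, and hence constant. Since $\cD\subset\DL$, the second claim follows.
\end{proof}

\begin{example}
On $\bR^3$, with coordinates $(x,y,z)$, consider the contact structure spanned by $X_1=\p_x$ and $X_2=\p_y+x\p_z$. We start at the origin with the label $(z,y,x)$. Eliminating $x$ by means of $X_1$, and then $y$ by means of $X_2$, gives the maps
$$\rho_1(x,y,z)=(0,y,z),\qquad \rho_2(x,y,z)=(x,0,z-xy),$$
and the labels $(z,y)$ and $f=z-xy$, both defined on all of $\bR^3$.

Now $X_1f=-y$ and $X_2f=0$ both vanish at the origin, so the base point has to move, as Lemma \ref{find} allows. At $q=\Phi^{X_2}_1(0)=(0,1,0)$ we have $X_1f\neq0$. The last elimination gives $\rho_3(x,y,z)=(z/y,y,z)$ and a label of size $0$ on $\{y>0\}$. Applying $\rho_3$, $\rho_2$, $\rho_1$ in this order, we read off a $\cD$-path from any point of this half-space to the origin:
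$$(x,y,z)\ \xrightarrow{\ X_1\ }\ (z/y,y,z)\ \xrightarrow{\ X_2\ }\ (z/y,0,0)\ \xrightarrow{\ X_1\ }\ (0,0,0).$$
\end{example}

\end{document}
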